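# Tight Bounds on the Randomized Greedy Algorithm for the Balanced *k*-median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang's algorithm for the metric *k*-median problem opens the facilities nearest to $s$ random clients, then repeatedly closes the facility that serves the fewest clients. For every $k\ge2$ we determine its worst-case expected approximation ratio up to absolute constants, as a function of $k$, $s$, the balance parameter $\alpha$ and the aspect ratio $\beta$. For equal optimal clusters and Wang's sample size, the ratio is $\Theta(\sqrt\beta)$ when $(\ln\ln 8k)^2\le\beta\le k^2$, whereas the previous bound was at least linear in $\beta$. The closing phase has a guarantee independent of $\beta$ exactly when $\alpha>k/(k+1)$. The lower bound behind these statements extends to every deterministic closing rule that sees only loads. For equal clusters, a randomized rule avoids it.

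**Keywords:** *k*-median; greedy algorithm; lower bound; balanced clustering; instant runoff.

## I. INTRODUCTION

An instance of the *k*-median problem consists of a facility set $F$ and a set $C$ of $n$ clients in a metric space. For $T\subseteq F$, let $\operatorname{cost}(T)$ be the average of $d(v,T)$ over $v\in C$. Let $OPT$ be the least cost of $k$ facilities. We call the input an *$(\alpha,\beta)$-instance* if two conditions hold. First, in some optimal solution every facility serves at least $\alpha n/k$ clients. Second, after scaling, all client–facility distances lie in $[1,\beta]$.

The general problem is well understood. Local search gives ratio $3+\varepsilon$ [2], this was improved to $2+\varepsilon$ [3], and a recent preprint reports the optimal $1+2/e+\varepsilon$ [4]. Uniform sampling for balanced instances was studied by Meyerson, O'Callaghan and Plotkin [5]. Huang, Jiang and Lou [6] showed that the sample size must grow with $1/\alpha$. Chrobak, Kenyon and Young [7] proved ratio $O(\log n)$ for the rule that closes the facility whose loss raises the cost least.

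Wang [1] combined sampling with a simpler rule: close the facility with the fewest clients. He stated the ratio $3+O((\beta-1)\ln(\ln k/\alpha))$. Since every nonempty solution has ratio at most $\beta$, this leaves open whether the algorithm has any nontrivial guarantee. For $k=1$ the closing rule is instant-runoff voting. Its ratio with $m$ facilities was placed between $\Omega(\sqrt{\log m})$ and $O(\log m)$ by Skowron and Elkind [8]; see also [9]. For $k\ge3$, with no restriction on balance or aspect ratio, every rule that uses only the clients' rankings has unbounded ratio [10]. We know of no analysis of the closing rule on balanced instances other than [1].

In this paper the question is settled for all $k\ge2$, $0<\alpha\le1$, $\beta\ge1$ and $s\ge1$. Let $\rho$ be the supremum, over $(\alpha,\beta)$-instances, of the expected ratio of the algorithm with $s$ independent samples. Put

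$$\delta=\max\Big\{0,\ \alpha-\frac{k}{k+1}\Big\},\qquad \Psi=\min\Big\{\sqrt\beta+(1-\alpha)\beta,\ \frac1\delta\Big\},$$

where $1/0=\infty$. We prove that, with absolute constants,

$$\rho=\Theta\Big(\min\{\beta,\ \ln(2+s/k)\}\;+\;\Psi\;+\;\beta(1-\alpha/k)^s\Big).\tag{1}$$

Thus the $\ln\ln k$ in Wang's bound does occur, but as an additive term. The term $\Psi$ cannot be removed by any choice of sample size. Sections II and III prove the upper bound, and Section IV constructs a matching instance for each term. Section V treats other closing rules. Table 1 lists some special cases.

## II. THE CANDIDATE FACILITY SET

The *mass* of a set of clients is its size divided by $n$. Fix an optimal solution $o_1,\dots,o_k$ whose clusters $C_i$ have masses $w_i\ge\alpha/k$. For $v\in C_i$ write $c_v=d(v,o_i)$, and let $r_i$ be the average of $c_v$ over $C_i$. Then $OPT=\sum_i w_ir_i\ge1$. Since $\delta\le1/(k+1)$, we also have

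$$\min\{\sqrt\beta,\,k+1\}\le\Psi\le2\beta,\qquad\text{and}\qquad \Psi\ge\beta/3\ \text{ if }\alpha\le2/3.\tag{2}$$

Draw $s$ clients independently and uniformly, and let $R$ be the set of their nearest facilities. The next lemma is the argument of [1, Theorem 3], with missed clusters accounted for.

**Lemma 1:** $E[\operatorname{cost}(R)]\le3\,OPT+\beta(1-\alpha/k)^s$.

*Proof:* Let $v\in C_i$. The sample misses $C_i$ with probability at most $(1-\alpha/k)^s$, and then $d(v,R)\le\beta$. Otherwise the first sample $x$ in $C_i$ is uniform in $C_i$. Its nearest facility is within $c_x$ of it, so $d(v,R)\le c_v+2c_x$, which has mean $c_v+2r_i$. Average over $v$. ∎

## III. THE GREEDY ALGORITHM

### A. Algorithm

Each client is served by its nearest open facility, with ties resolved by an order fixed for that client. The *load* of an open facility is the mass it serves.

1. Open the facilities of $R$.
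2. While more than $k$ facilities are open, close one of least load and reassign its clients.
3. Return the open set $A$.

All our bounds, upper and lower, hold however ties are resolved. A facility keeps its clients until it is closed. If it is closed when $j>k$ facilities are open, its load is at most $1/j<1/k$.

### B. Analysis of the Approximation Ratio

In this subsection $R$ is any set of $m>k$ facilities. We begin with a standard estimate for one step; compare [7, Lemma 2.1] and [9].

**Lemma 2:** Suppose that a fraction $\theta>0$ of $C_i$ is not served by the open facility $f$. Then closing $f$ raises the distance of each $v\in C_i$ by at most $2c_v+2r_i/\theta$.

*Proof:* Some $u\in C_i$ with $c_u\le r_i/\theta$ is served by a facility $f'\ne f$. If $f$ serves $v$, then

$$d(v,f')\le d(v,u)+d(u,f')\le d(v,u)+d(u,f)\le d(v,f)+2d(v,u).$$

Finally, $d(v,u)\le c_v+c_u$. ∎

Call a step *heavy for $C_i$* if the closed facility serves more than $5/6$ of $C_i$, and *light for $C_i$* otherwise. Let $J$ be the total cost increase that clusters suffer in their heavy steps, and $Z$ the total in their light steps. Then

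$$\operatorname{cost}(A)=\operatorname{cost}(R)+J+Z.$$

**Lemma 3:** If $\alpha\ge2/3$, then $J\le14\,\Psi\cdot OPT$.

*Proof:* A step is heavy for at most one cluster, because $2\cdot\frac56\cdot\frac{2}{3k}>\frac1k$.

Each cluster also has at most one heavy step. Suppose that closing $f$ and later closing $f'$ are both heavy for $C_i$. Just before $f$ is closed, the load of $f'$ is at least that of $f$, so it exceeds $5w_i/6$. Less than $w_i/6$ of it comes from $C_i$. Hence $f'$ serves mass more than $2w_i/3$ outside $C_i$, and it keeps these clients. When $f'$ is closed, its load therefore exceeds $2w_i/3+5w_i/6=3w_i/2\ge1/k$, a contradiction.

Suppose $C_i$ has its heavy step when $j$ facilities are open. Then $w_i<6/(5k)$, so the increase on $C_i$ is at most $6\beta/(5k)$. If $\alpha>k/j$, Lemma 2 also applies, with

$$\theta\ge1-\frac{1}{jw_i}\ge1-\frac{k}{\alpha j}\ge\alpha-\frac kj.$$

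It bounds the increase by $4w_ir_i/(\alpha-k/j)$. Use the first bound for $j\le k+t$ and the second for larger $j$. For every integer $t\ge0$ that makes the denominator positive,

$$J\le\frac{6\beta t}{5k}+\frac{4\,OPT}{\alpha-k/(k+t+1)}.$$

If $\delta>0$, the choice $t=0$ gives $J\le4\,OPT/\delta$.

For the other bound, put $y=1-\alpha+1/(3\sqrt\beta)\le2/3$ and $t=\lfloor3ky\rfloor$. Then $k/(k+t+1)<1/(1+3y)\le1-y$, so the denominator exceeds $1/(3\sqrt\beta)$. Since $OPT\ge1$,

$$J\le\tfrac{18}{5}\beta y+12\sqrt\beta\,OPT\le14\big(\sqrt\beta+(1-\alpha)\beta\big)OPT.\qquad∎$$

Light steps may be concentrated on a few expensive clusters, so counting them is not enough. We weight each step by its distance from the final solution. Let $\ell(f)$ be the load of $f$ when it is closed, and define

$$W=\sum_{f\in R\setminus A}\ell(f)\,d(f,A).$$

**Lemma 4:** $Z^2\le28\,OPT\cdot W$.

*Proof:* Fix $v\in C_i$. Let $f_1,\dots,f_p$ be the facilities that $v$ loses in steps light for $C_i$, in order. Let $e_1,\dots,e_p\ge0$ be the resulting increases in its distance, and let $z_v$ be their sum. By Lemma 2, each $e_l$ is at most $g_v=2c_v+12r_i$. The distance of $v$ never decreases, so

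$$d(f_l,A)\ge d(v,A)-d(v,f_l)\ge e_l+\dots+e_p.$$

Therefore

$$g_v\sum_l d(f_l,A)\ge\sum_l e_l(e_l+\dots+e_p)\ge z_v^2/2.$$

The average over $v$ of $\sum_l d(f_l,A)$ is at most $W$. So the average of $z_v^2/g_v$ is at most $2W$. The average of $g_v$ is $14\,OPT$, and that of $z_v$ is $Z$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 5:** $W\le2\Lambda\operatorname{cost}(A)$, where $\Lambda=1+\ln(m/k)+\ln\min\{k,\beta\}$.

*Proof:* For $D>0$ let $F_D=\{f\in R:d(f,A)\ge D\}$. Let $M(D)$ be the mass of the clients with $d(v,A)\ge D/2$. Since $d(f,A)\le2\beta$,

$$W=\int_0^{2\beta}\sum_{f\in F_D}\ell(f)\,dD,\qquad\int_0^{2\beta}M(D)\,dD=2\operatorname{cost}(A).$$

If $f$ ever serves $v$, then $d(v,f)\le d(v,A)$, so $d(f,A)\le2d(v,A)$. Thus the facilities of $F_D$ together never serve mass more than $M(D)$. The $j$-th last of them to be closed therefore has load at most $\min\{M(D)/j,\,1/k\}$.

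Summing the first entry of this minimum gives $\sum_{f\in F_D}\ell(f)\le M(D)(1+\ln m)$. Hence $W\le2(1+\ln m)\operatorname{cost}(A)$.

Alternatively, at most $\min\{m,M(D)/y\}$ of these loads are at least $y$. Splitting the integral at $y=1/(\beta m)$,

$$\sum_{f\in F_D}\ell(f)\le\int_0^{1/k}\min\{m,M(D)/y\}\,dy\le\frac1\beta+M(D)\ln\frac{\beta m}{k}.$$

Since $\operatorname{cost}(A)\ge1$, this gives $W\le2(1+\ln(\beta m/k))\operatorname{cost}(A)$. Take the smaller of the two bounds. ∎

**Theorem 6:** On an $(\alpha,\beta)$-instance with $k\ge2$, from any set $R$ of $m>k$ facilities,

$$\operatorname{cost}(A)\le2\operatorname{cost}(R)+\big(140\,\Psi+56\ln(m/k)\big)OPT.$$

*Proof:* If $\alpha<2/3$, then $\operatorname{cost}(A)\le\beta\le3\Psi$ by (2). Otherwise, Lemmas 4 and 5 give

$$Z\le\sqrt{56\Lambda\,OPT\operatorname{cost}(A)}\le\tfrac12\operatorname{cost}(A)+28\Lambda\,OPT.$$

With Lemma 3, we obtain $\operatorname{cost}(A)\le2\operatorname{cost}(R)+(28\Psi+56\Lambda)OPT$. By (2), both $1$ and $\ln\min\{k,\beta\}$ are at most $\Psi$. So $\Lambda\le2\Psi+\ln(m/k)$. ∎

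These proofs use only the sizes of the clusters $C_i$, not their optimality. They therefore also apply when, as in [1], balance is imposed as a constraint on the comparison solution.

## IV. WORST-CASE INSTANCES

In Lemmas 7–11 we assume $\beta\ge25$. We specify only client–facility distances. They extend to a metric, by shortest paths, provided that

$$d(v,f)\le d(v,f')+d(u,f')+d(u,f)\tag{3}$$

for all clients $u,v$ and facilities $f,f'$.

Each instance is divided into *blocks*. All distances lie in $[1,\beta]$, and distances between blocks are at least $\beta-2$. If the right side of (3) contains a distance between blocks, it is at least $\beta$. So (3) needs checking only inside a block. Rational masses are realized by copying clients.

### A. Missed Clusters

**Lemma 7:** $\rho\ge\frac a2\,\beta(1-a/k)^s$ for every $a\in[\alpha,1]$.

*Proof:* By continuity we may take $a$ rational. Use $k$ blocks at distance $\beta$, each with one facility at distance 1 from its clients. Give $k-1$ blocks mass $a/k$, and the last block the remainder. This is an $(\alpha,\beta)$-instance with $OPT=1$. Each of the first $k-1$ blocks is missed with probability $(1-a/k)^s$, and its clients then pay $\beta$. ∎

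### B. A Hub with Outposts

Caragiannis, Shah and Voudouris [10] use $k+1$ equal groups of clients, some close together and the others far apart. We build on that idea. We add a few remote clients, which make the optimum balanced but do not support the isolated facilities during the run. The number $t$ of surplus facilities then trades the cost of these clients against the damage to the algorithm.

Set

$$y=1-\alpha+\frac1{\sqrt\beta},\qquad t=\max\{1,\lfloor ky/4\rfloor\},\qquad\tau=\frac tk,$$

$$m=k+t,\qquad q=\frac1m,\qquad\varepsilon=\max\Big\{0,\alpha-\frac km\Big\},\qquad\eta=\frac1{2t}.$$

Since $y\le2$, we have $y/8\le\tau\le1/2$. Choose rationals $\gamma$ and $\sigma$ with

$$\frac\varepsilon k\le\gamma\le\min\Big\{\frac{2\varepsilon}k,\ \tau q\Big\},\qquad0\le\sigma\le\frac q\beta.$$

Such a $\gamma$ exists, because $\varepsilon/k\le1/k-q=\tau q$ and $\tau q$ is rational.

The *hub* is a block with facilities $b_1,\dots,b_{k-t}$ and $z_1,\dots,z_t$, and with client groups $P_j$ and $Q_{ij}$. Each *outpost* $x_i$, $1\le i\le t$, is a facility that forms a block with the client group $X_i$. The remote groups $Y_i$ form a block without facilities. The masses and distances are as follows.

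| Group | Mass | Nearest facilities | Other hub facilities | Other outposts |
|---|---|---|---|---|
| $P_j$ | $q$ | $b_j$ at $1$ | $2$ | $\beta$ |
| $Q_{ij}$ | $(q-\gamma)/(k-t)$ | $z_i$ at $1$; $b_j$ at $1+\eta$ | $2$ | $\beta$ |
| $X_i$ | $q-\sigma$ | $x_i$ at $1$ | $\beta-1$ | $\beta$ |
| $Y_i$ | $\gamma+\sigma$ | $z_i$ at $\beta-2$; $x_i$ at $\beta-2+\eta$ | $\beta-1$ | $\beta$ |

The masses sum to 1. Distances inside blocks lie in $[1,2]$, so (3) holds. When all facilities are open, $b_j$, $z_i$ and $x_i$ have loads $q$, $q+\sigma$ and $q-\sigma$, respectively.

**Lemma 8:** This is an $(\alpha,\beta)$-instance. Moreover, $\beta\tau\ge\Psi/8$ and $\beta\tau/OPT\ge\Psi/40$.

*Proof:* Removing all the $z_i$ from $F$ raises the cost by $\eta t(q+\sigma)<q$. Every other set of $k$ facilities omits some $b_j$ or $x_i$, which raises the cost by at least $q$. So the optimum consists of the $b_j$ and the $x_i$.

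In the optimum, $x_i$ serves mass $q+\gamma\ge\alpha/k$. Each $b_j$ serves $q+t(q-\gamma)/(k-t)$, which is at least $q+\gamma$ because $k\gamma\le tq$. This proves balance. Also,

$$OPT\le2+\beta t(\gamma+\sigma)\le3+2\beta\tau\varepsilon.$$

We have $\beta\tau\ge\beta y/8\ge\Psi/8$. We claim that $\varepsilon\le1/\Psi$. If $t=1$, then $\varepsilon=\delta$ and the claim holds. If $t>1$ and $\varepsilon>0$, then

$$0<\varepsilon\le\tau-(1-\alpha)\le y/4-(1-\alpha).$$

This forces $1/\sqrt\beta>3y/4$, so $\beta y^2<16/9$. Hence $\varepsilon\le y/4<1/(\beta y)\le1/\Psi$, as claimed.

It follows that $OPT/(\beta\tau)\le3/(\beta\tau)+2\varepsilon\le26/\Psi$. ∎

**Lemma 9:** $\rho\ge\Psi/1296$ for every sample size $s$.

*Proof:* Let $p=(1-1/k)^s$. If $p>\tau/81$, Lemma 7 with $a=1$ gives $\rho\ge\beta\tau/162\ge\Psi/1296$. So assume $p\le\tau/81$.

Put $\kappa=(k-1)/(m-1)$, so that $1-\tau\le\kappa<1$. Bernoulli's inequality gives $(1+\frac1{k-1})^\kappa\le1+\frac1{m-1}$, that is, $1-q\le(1-1/k)^\kappa$. Since $\tau\le1/2$ and $\tau^{-\tau}<3/2$,

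$$(1-q)^s\le p^{1-\tau}\le\tau^{1-\tau}/9\le\tau/6.$$

Take $\sigma>0$ so small that $(1-q+\sigma)^s\le\tau/3$. Let $U=|F\setminus R|$. Every facility is nearest to clients of mass at least $q-\sigma$. Hence $E[U]\le m\tau/3\le t/2$.

Suppose $U<t$. The algorithm then makes $t-U$ steps, and at least $t-U$ indices $i$ have both $x_i$ and $z_i$ in $R$. We show by induction that every step closes an outpost. Before any step, fewer than $t-U$ facilities have been closed, all of them outposts. So some pair $x_i,z_i$ is still open. Every client outside $X_i$ strictly prefers $z_i$ to $x_i$, so $x_i$ has load $q-\sigma$. Every open hub facility has load at least $q$. Thus the step closes an outpost.

Consequently $\operatorname{cost}(A)\ge(t-U)(q-\sigma)(\beta-1)$, and this also holds when $U\ge t$. So

$$E[\operatorname{cost}(A)]\ge\frac t2(q-\sigma)(\beta-1)\ge\frac{\beta\tau}4.$$

By Lemma 8 the ratio is at least $\Psi/160$. ∎

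### C. A Tree Whose Clients Skip Levels

The lower bounds in [7] and [8] push clients from the leaves of a tree to its root, and give each level its own supporting clients. Here the same clients support many levels in turn, which allows constant degree. The form of the distances is suggested by the biased metrics of [11].

Let $h\ge2$. The facilities are the nodes of a complete 4-ary tree, with leaves on level 1 and the root on level $h$. For each leaf $a$ and integers $1\le r\le j\le h$, there is a client $(a,j,r)$ of weight $2^{-j}$. Its *chain* consists of the root and of those nodes on the path from $a$ to the root whose level is congruent to $r$ modulo $j$. Its distance to a node on level $i$ is

$$\max\{i,j\}+\frac{i}{2h}\quad\text{if the node is on its chain},\qquad i+j+1\quad\text{otherwise}.$$

All distances lie in $[1,2h+1]$. For $v=(a,j,r)$ and $f$ on level $i$, the three terms on the right of (3) are at least $j$, $1$ and $i$. So (3) holds.

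**Lemma 10:** In this tree:

(a) Starting with all nodes open, repeatedly closing a node of least load leaves the root.

(b) The root has cost at least $h$, and each leaf has cost at most 10.

(c) Each node is the nearest facility of at least a $4^{-h}$ fraction of the weight.

*Proof:* (a) Suppose that, for some $i<h$, all nodes below level $i$ are closed, all nodes above it are open, and some node on level $i$ is open. It suffices to show that the next node closed is on level $i$.

The lowest open node on the chain of $(a,j,r)$ has level at most $i+j$, so its distance is at most $i+j+\frac12$. Higher chain nodes are farther. Open nodes off the chain are at distance at least $i+j+1$. Hence each client is served by its lowest open chain node.

A node on level $i$ has $4^{i-1}$ leaves in its subtree. For each such leaf and each $j$, it lies on exactly one chain. So it serves weight at most $4^{i-1}\sum_{j\le h}2^{-j}<4^{i-1}$.

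Now take a node on level $i+e$ with $e\ge1$. Put $j=e+1\le h$, and choose $r\equiv i+e\pmod j$. The node serves $(a,j,r)$ for every leaf $a$ below it, because the lower nodes of that chain have level at most $i-1$. So it serves weight at least $4^{i+e-1}2^{-e-1}\ge4^{i-1}$. This proves (a).

(b) Every client is at distance at least $h$ from the root. The total weight per leaf is $\sum_{j\le h}j2^{-j}\in[1,2]$. The cost of a leaf is therefore at most $\sum_{j\ge1}j(j+2)2^{-j}=10$.

(c) When all nodes are open, a leaf $a$ serves $(a,1,1)$, which has weight $1/2$. Every other node serves weight at least 1, by the proof of (a) with $i=1$. The total weight is at most $2\cdot4^{h-1}$. ∎

The tree has $m<4^h$ nodes. So (a) and (b) also show that the $O(\log m)$ bound of [8] for $k=1$ is tight.

**Lemma 11:** $\rho=\Omega(\min\{\beta,\ln(2+s/k)\})$.

*Proof:* Let $h=\min\{\lfloor\log_{16}(s/k)\rfloor,\ \lfloor\beta/2\rfloor-1\}$. If $h<2$, then $s<256k$ and the claim follows from $\rho\ge1$. Otherwise take $k$ copies of the tree as blocks, each of mass $1/k$. The facilities of copy $c\in\{1,\dots,k\}$ are at distance $\beta-1+c/k$ from the clients of all other copies. This exceeds every distance inside a copy.

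Suppose a set of $k$ facilities leaves $e\ge1$ copies empty. Then at most $e$ copies hold several facilities. Giving each of these at most $2e$ copies a single leaf lowers the cost by at least $e(\beta-1-20)/k>0$. So the optimum has one facility per copy. All its clusters have mass $1/k$, and $OPT\le10$.

Let $N$ be the number of copies not fully contained in $R$. By Lemma 10(c) and $s/k\ge16^h$,

$$E[N]\le k\,4^h\exp(-4^h)\le k/6.$$

Let $e\le N$ be the number of copies disjoint from $R$. The last open facility of a copy has load at least $1/k$, so it is never closed. Thus the clients of the $e$ empty copies use the same copy throughout, namely the nonempty one of lowest index. At the end, at most $e$ copies hold several facilities.

Hence at least $k-3N$ copies start fully open, never serve outside clients, and end with one facility. Every closing in such a copy removes a node of least load within that copy, so its root survives. Therefore $E[\operatorname{cost}(A)]\ge h/2$, and $\rho\ge h/20$. ∎

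### D. The Tight Ratio

**Theorem 12:** Formula (1) holds for all $k\ge2$, $0<\alpha\le1$, $\beta\ge1$ and $s\ge1$. For Wang's sample size $s=\lceil(2+\sqrt3)\frac k\alpha\ln(2k)\rceil$, it becomes

$$\rho=\Theta\Big(\min\{\beta,\ \ln\ln8k\}+\Psi+\beta k^{-2-\sqrt3}\Big).$$

*Proof:* If $|R|\le k$, then $A=R$. Otherwise Theorem 6 applies with $m\le s$. Together with Lemma 1 and $\rho\le\beta$, this gives the upper bound in (1).

For $\beta<25$ all three terms are bounded, so the lower bound follows from $\rho\ge1$. For $\beta\ge25$, Lemmas 11 and 9 give the first two terms. Lemma 7 with $a=\alpha$ gives the third when $\alpha\ge2/3$. When $\alpha<2/3$, the third term is at most $3\Psi$.

Now take Wang's sample size. If $\alpha\le2/3$, both formulas are $\Theta(\beta)$. Otherwise $s/k=\Theta(\ln2k)$, and

$$(1-\alpha/k)^s=\exp\big(-s\alpha/k-O(s/k^2)\big)=\Theta(k^{-2-\sqrt3}).\qquad∎$$

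## V. OTHER CLOSING RULES

A *load-driven rule* starts with all of $F$ open and closes one facility at a time until $k$ remain. It may use $k$, $\alpha$, $\beta$, the names of the facilities, and all loads seen so far. It sees neither distances nor client identities, and it never reopens a facility.

**Theorem 13:** Let $k\ge2$ and $\beta\ge25$. Every deterministic load-driven rule has ratio at least $\Psi/80$ on some $(\alpha,\beta)$-instance with at most $3k/2$ facilities.

*Proof:* Take the instance of Section IV.B with $\sigma=0$. Split each $X_i$ into $(m-1)!$ equal parts, one for each ordering of $F\setminus\{x_i\}$. Give each part distinct distances in $[\beta-1,\beta]$ to these facilities, in its own order. The proof of Lemma 8 is unaffected.

As long as only outposts have been closed, their clients are shared equally among all open facilities. So all loads are equal. Simulate the rule for $t$ steps on $m$ facility names, always reporting equal loads. Give the $t$ names it closes to the outposts. On the resulting instance the rule sees exactly the simulated loads, and so it closes every outpost. Its cost is at least $tq(\beta-1)\ge\beta\tau/2$. Apply Lemma 8. ∎

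By Theorem 6 with $R=F$, the least-load rule is therefore optimal up to a constant among deterministic load-driven rules when $|F|\le2k$. For $\alpha=1$ and $\beta\ge k^2$, this best ratio is $\Theta(k)$. Randomization lowers it to $O(\log k)$. The next bound has the harmonic form of [7], although the rule sees no distances.

**Theorem 14:** Let $\alpha=1$ and $|F|=m>k$. In each step, close $f$ with probability proportional to $\max\{0,\ 1/k-\operatorname{load}(f)\}$. For every $\beta$, the expected final cost is at most

$$\Big(1+4\sum_{i=1}^{m-k}\frac1i\Big)OPT.$$

*Proof:* When $j>k$ facilities are open, the weights sum to at least $(j-k)/k$. Suppose $f$ serves a fraction $1-\theta$ of $C_i$. Its weight is at most $\theta/k$, so it is closed with probability at most $\theta/(j-k)$. In particular, it is not closed if $\theta=0$.

By Lemma 2, each $v\in C_i$ served by $f$ has expected increase at most $(2c_v+2r_i)/(j-k)$. Averaging over all clients gives $4\,OPT/(j-k)$. Sum over $j$, and use $\operatorname{cost}(F)\le OPT$. ∎

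## VI. CONCLUSION

For $k\ge2$, the ratio of Wang's algorithm is now known up to absolute constants. A small sample misses clusters, a large sample permits a long drift away from the optimum, and closing by load alone costs $\Psi$ at every sample size. Wang asked whether the dependence on $\alpha$ can be removed. For this algorithm, the best guarantee valid for all $\alpha$ is the trivial $\Theta(\beta)$. We leave open whether a randomized load-driven rule can achieve a constant ratio when $\alpha=1$.

## REFERENCES

[1] Wang Shouqiang. Research on randomized greedy algorithm for *k*-median problem.

[2] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for *k*-median and facility location problems. SIAM Journal on Computing, 33(3), 2004.

[3] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A (2+ε)-approximation algorithm for metric *k*-median. arXiv:2503.10972, 2025.

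[4] OpenAI. The approximation threshold for metric *k*-median. Preprint, github.com/openai/math, 2026.

[5] A. Meyerson, L. O'Callaghan, S. Plotkin. A *k*-median algorithm with running time independent of data size. Machine Learning, 56, 2004.

[6] L. Huang, S. H.-C. Jiang, J. Lou. The power of uniform sampling for *k*-median. Proceedings of ICML, 2023.

[7] M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric *k*-median problem. Information Processing Letters, 97:68–72, 2006.

[8] P. Skowron, E. Elkind. Social choice under metric preferences: scoring rules and STV. Proceedings of AAAI, 2017.

[9] I. Anagnostides, D. Fotakis, P. Patsilinakos. Dimensionality and coordination in voting: the distortion of STV. Proceedings of AAAI, 2022.

[10] I. Caragiannis, N. Shah, A. A. Voudouris. The metric distortion of multiwinner voting. arXiv:2201.13332, 2022.

[11] M. Charikar, P. Ramakrishnan. Metric distortion bounds for randomized social choice. Proceedings of SODA, 2022.

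**Table 1.** Worst-case expected ratio with Wang's sample size, for $k\ge2$ and $L=\ln\ln8k$

| Balance | Aspect ratio | Ratio |
|---|---|---|
| $\alpha\le2/3$ | any $\beta$ | $\Theta(\beta)$ |
| $\alpha=1$ | $\beta\le L$ | $\Theta(\beta)$ |
| $\alpha=1$ | $L\le\beta\le L^2$ | $\Theta(L)$ |
| $\alpha=1$ | $L^2\le\beta\le k^2$ | $\Theta(\sqrt\beta)$ |
| $\alpha=1$ | $k^2\le\beta\le k^{3+\sqrt3}$ | $\Theta(k)$ |
| $\alpha=1$ | $\beta\ge k^{3+\sqrt3}$ | $\Theta(\beta k^{-2-\sqrt3})$ |
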